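\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{\bf\Large Active Clinical Trials with Unknown Tailoring Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
An active clinical trial concentrates on patients whose better treatment is still in doubt. Minsker, Zhao and Cheng showed that such a trial with $N$ patients learns a treatment rule with regret $N^{-(1+\gamma)/(2+d-\gamma)}$, up to logarithms. Here $\gamma$ is the margin exponent and $d$ is the intrinsic dimension of the whole covariate vector. We replace $d$ by the dimension of an unknown tailoring score, which is one of $J$ arbitrarily dependent candidates. If $\gamma<(d+1)/2$, our design attains the rate of a known score, with no logarithmic factor, even when $\log J$ grows as a small power of $N$. If $\gamma>(d+1)/2$, this is impossible for long lists, and we locate the threshold. Our upper and lower bounds on the sample size hold jointly in the accuracy, the confidence level and $J$. They match up to constants, except for a polylogarithmic factor on the $\log J$ term when the margin exponent is large.
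\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) assigns a therapy on the basis of a patient's baseline characteristics. Such rules are commonly estimated from a completed randomized trial, by regression \citep{qian} or by weighted classification \citep{zhao}. A modern trial may record thousands of characteristics. Many of them predict the outcome, but often only a few affect the comparison between treatments, and it is rarely known in advance which ones \citep{gunter}.

\citet{mzc} proposed to reduce the cost of learning an ITR by recruiting patients near the current estimate of the decision boundary. Their Theorem 3.1 assumes bounded outcomes, Lipschitz mean responses, a covariate distribution of intrinsic dimension $d$ and a margin condition with exponent $\gamma$. It states that, with probability $1-\alpha$, the regret is at most
\begin{equation}\label{eq:old}
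CN^{-\frac{1+\gamma}{2+d-\gamma}}\{\log(N/\alpha)\}^{\theta},
\qquad \theta=\frac{(4+2d-\gamma)(1+\gamma)}{(2+d)(2+d-\gamma)}.
\end{equation}
Each freely varying covariate adds to $d$, whether or not it matters for treatment. The authors list high-dimensional covariates, and a sample size formula, as problems for further work.

In this paper the treatment contrast is a Lipschitz function of one of $J$ candidate scores, and $d$ is the dimension of that score. For example, it may depend on $d$ unknown coordinates out of $p$, so that $J=\binom pd$. Running a separate trial for each candidate would multiply the sample size by $J$. We construct one trial that serves all candidates, and we prove that it is optimal or nearly so for every $J$. The case $J=1$ contains the model of \citet{mzc} and gives a strictly smaller bound than \eqref{eq:old}.

The main difficulty is that two candidates may disagree strongly on a very small subgroup. Resolving every such disagreement is too expensive, so the trial must sometimes exclude patients in error. These exclusions then distort the recruitment distribution on which the correct candidate is fitted. We show that the resulting errors contract from stage to stage, and that one weighted sum of them controls both the regret and the cost.

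The closest earlier work is on nonparametric active classification. The exponent in \eqref{eq:old} and its optimality are due to \citet{minsker}, building on \citet{at} and \citet{cn}. \citet{lck} covered all H\"older classes and adapted to the smoothness. For Lipschitz functions their bound is $\{\log^3(N)\log(N/\alpha)/N\}^{(1+\gamma)/(2+d-\gamma)}$, with $d$ the number of covariates. For classes of finite VC dimension, \citet{hy} found that the label complexity changes form at $\gamma=1$, above which it depends on the \emph{star number} of the class. Our classes have infinite VC dimension, but the second term of our bound has the form of theirs, and we identify what takes the place of the star number. An additive cost of variable selection is familiar in passive regression \citep{yt}; see also \citet{bl}. Active learning of sparse linear rules is studied by \citet{zl}, and active recruitment from prespecified subpopulations by \citet{sek}. \citet{mvs} treat the dependence of minimax bounds on the confidence level in general.

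Section 2 describes the design. Section 3 states the upper and lower bounds, and Section 4 draws their consequences for sample size. Section 5 discusses limitations. All proofs are in the Appendix.

\section{Methodology}

\subsection{Treatment Rules and Candidate Scores}

A patient has covariates $X\in\cX$ with distribution $\Pi$, receives a treatment $A\in\{-1,1\}$ and has outcome $R$. The contrast is
\[
f^*(x)=\E[R\mid X=x,A=1]-\E[R\mid X=x,A=-1].
\]
The value $V(D)$ of a rule $D:\cX\to\{-1,1\}$ is the mean outcome when $A=D(X)$. It is maximized by $D^*=\sign f^*$, and the regret of $D$ is
\[
\cR(D)=V(D^*)-V(D)=\int |f^*|\,I\{D\ne D^*\}\,d\Pi .
\]
As in the analysis of \citet{mzc}, $\Pi$ is known, patients can be recruited from $\Pi(\cdot\mid S)$ whenever $\Pi(S)>0$, and only randomized patients count toward the budget.

A score is a map $\phi_j$ on $\cX$, such as a projection on some coordinates. The design uses it only to group similar patients. We therefore represent candidate $j\in\{1,\dots,J\}$ by finite measurable partitions $\cP_j(h)$ of $\cX$, one for each resolution $h\in(0,1]$. A cell has score diameter of order $h$ and probability at least $c_1h^d$. Appendix A.1 constructs these partitions.

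\subsection{Active Clinical Trials}

We allow outcomes with only $q\in(1,2]$ moments, and write
\[
\kappa=q/(q-1),\qquad \Lambda=\log(1/\alpha).
\]
Bounded outcomes and finite variances correspond to $\kappa=2$. Outcomes are first divided by $\max(1,L,2M)$, where $L$ and $M$ are the constants of Section 3.

A \emph{batch of size $n$ from $S$ at resolution $h$} consists of $n$ new patients from $\Pi(\cdot\mid S)$, each randomized with equal probabilities. Let $Y=2AR$, so that $\E[Y\mid X]=f^*(X)$, and let $[Y]_h$ be $Y$ clipped to $[-h^{1-\kappa},h^{1-\kappa}]$. For $g$ vanishing outside $S$, the batch estimates $\int gf^*d\Pi$ by
\[
\widehat F(g)=\frac{\Pi(S)}{n}\sum_{s=1}^n g(X^{(s)})\,[Y^{(s)}]_h .
\]
The active set $\cA_k$ contains the patients whose treatment is undecided before stage $k$. Recruitment uses the previous active set. This keeps the cells near the decision boundary well represented.

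\medskip\noindent\textbf{Algorithm 1} (accuracy $\eps\in(0,1)$, level $\alpha$). Put $\cA_{-1}=\cA_0=\cX$. For $k=0,1,\dots$:
\begin{enumerate}
\item Set
\[
h_k=64^{-k},\qquad S_k=\cA_{k-1},\qquad w_k=\frac{h_k\Pi(S_k)}{\eps},\qquad m_k=\frac{\Pi(S_k)}{c_1h_k^d}.
\]
If $w_k\le1$, put $K=k$, set $\widehat D=1$ on $\cA_k$, and stop. Otherwise continue, with all batches of this stage at resolution $h_k$.
\item Draw a batch from $S_k$ of size
\[
n_k=\big\lceil h_k^{-\kappa}\{2m_k\log(ew_k)+\Lambda\min(w_k,J+m_k)\}\big\rceil .
\]
\item Call a cell $T\in\cP_j(h_k)$ \emph{represented} if $\Pi(T\cap S_k)\ge\Pi(T)/2$. On such a cell put $\widehat f_j=\widehat F(I_{T\cap S_k})/\Pi(T\cap S_k)$. Let $H_j$ be the part of $\cA_k$ covered by these cells, and let $a_j=\Pi(\cA_k\setminus H_j)$.
\item Select a candidate $\hat\jmath$ as in Section 2.3.
\item On $\{x\in H_{\hat\jmath}:|\widehat f_{\hat\jmath}(x)|>17h_k\}$ set $\widehat D=\sign\widehat f_{\hat\jmath}$. Remove this set from $\cA_k$ to obtain $\cA_{k+1}$.
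\end{enumerate}

\noindent\textbf{Algorithm 2} (budget $N$, level $\alpha$). Run Algorithm 1 afresh with $\eps=2^{-1},2^{-2},\dots$ until the next batch would exceed the total budget. Return the rule of the last completed run, or $\widehat D\equiv1$ if there is none.

\subsection{Candidate Selection}

At stage $k$, candidates $i$ and $j$ are compared on their conflict set. Define
\[
U_{ij}=\{x\in H_i\cap H_j:|\widehat f_i(x)-\widehat f_j(x)|>11h_k\},\qquad
g_{ij}=\sign(\widehat f_i-\widehat f_j)\,I_{U_{ij}} .
\]

\subsubsection{Elimination Approach}
If $w_k>J+m_k$, we call $k$ an \emph{elimination stage}. Start with the candidates that minimize $a_j$. While two remaining candidates have $\Pi(U_{ij})>0$, draw a batch from $U_{ij}$ of size $\lceil 2h_k^{-\kappa}\{\Lambda+\log(Jw_k)\}\rceil$. Using this batch, discard $i$ if
\[
\widehat F(g_{ij})<\tfrac12\int g_{ij}(\widehat f_i+\widehat f_j)\,d\Pi ,
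\]
and discard $j$ otherwise. After at most $J-1$ comparisons, select any survivor.

\subsubsection{Minimum Distance Approach}
If $w_k\le J+m_k$, we call $k$ a \emph{distance stage}. Draw a second batch from $S_k$ of size $\lceil h_k^{-\kappa}w_k\{\Lambda+\log J\,\log^2(ew_k)\}\rceil$, and denote its estimate by $\widehat F'$. Select a candidate that minimizes
\[
\Delta(i)=h_ka_i+\max_{j}\Big\{\int g_{ij}\widehat f_i\,d\Pi-\widehat F'(g_{ij})-5h_k\Pi(U_{ij})\Big\}.
\]
This adapts the minimum distance method of \citet{yat}, with a tolerance and a charge for the uncovered set.

The ratio $(J+m_k)/w_k=J/w_k+\eps/(c_1h_k^{1+d})$ increases with $k$. Hence all elimination stages precede all distance stages.

\section{Theoretical Analysis}

We work under the following conditions.
\begin{description}
\item[(B0)] Every cell of every $\cP_j(h)$ has probability at least $c_1h^d$.
\item[(B1)] For each $h\in(0,1]$ there is an unknown $j$ such that $|f^*(x)-f^*(y)|\le Lh$ whenever $x$ and $y$ lie in the same cell of $\cP_j(h)$.
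\item[(B2)] $\E[|R|^q\mid X,A]\le M^q$.
\item[(B3)] For some $0<\gamma\le d$ and all $t>0$, $\Pi(|f^*|\le t)\le K_2t^\gamma$.
\end{description}
Nothing is assumed about the joint distribution of different scores, and the main effect of the covariates need not be smooth. The assumptions of \citet{mzc} imply (B0)--(B2) with $J=1$ and $q=2$, and (B3) is their margin condition. The range $\gamma\le d$ is the nontrivial one, since a larger exponent forces $|f^*|$ to be bounded away from zero. The algorithms use neither $\gamma$ nor $K_2$.

The bounds involve an effective number of competing subgroups and an associated cost:
\[
J_\eps=\min\Big\{\frac1\eps,\ J+\eps^{-\frac{d-\gamma}{1+d}}\Big\},\qquad
\Psi(\eps)=\eps^{-\frac{\kappa}{1+\gamma}}\times
\begin{cases}
1,&\gamma<\kappa-1,\\
\log(eJ_\eps),&\gamma=\kappa-1,\\
J_\eps^{\,1-\kappa/(1+\gamma)},&\gamma>\kappa-1.
\end{cases}
\]
Put $\rho=1$ if $\gamma<\kappa-1$ and $\rho=\log(e/\eps)$ otherwise, and define
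\begin{align*}
N^+(\eps)&=\eps^{-\frac{\kappa+d-\gamma}{1+\gamma}}+\Psi(\eps)\{\log(1/\alpha)+\rho^2\log J\},\\
N^-(\eps)&=\eps^{-\frac{\kappa+d-\gamma}{1+\gamma}}+\Psi(\eps)\{\log(1/\alpha)+\rho^{-1}\log J\}.
\end{align*}

\begin{thm}\label{thm:up}
Assume (B0)--(B3). There is a constant $C$, depending only on $d,\gamma,q,c_1,L,M$ and $K_2$, such that for all $\eps\in(0,1)$, $\alpha\in(0,1/4]$, $J\ge1$ and $N\ge CN^+(\eps)$, the rule returned by Algorithm 2 satisfies
\[
P\{V(D^*)-V(\widehat D)\le\eps\}\ge1-\alpha .
\]
\end{thm}

For the lower bound, a design may choose the covariates and the treatment of each patient freely, using earlier data and external randomization.

\begin{thm}\label{thm:low}
Fix an integer $d\ge1$, $\gamma\in(0,d]$ and $q\in(1,2]$. There are positive constants $c,\eps_0,c_1,L,M,K_2$ with the following property. For every $\eps\le\eps_0$, $\alpha\le1/4$ and $J\ge1$, there are a distribution $\Pi$ and $J$ candidates satisfying (B0) such that any design with budget $N$ that achieves $P\{\cR(\widehat D)\le\eps\}\ge1-\alpha$ under all outcome laws satisfying (B1)--(B3) has
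\[
N\ge cN^-(\eps).
\]
Each contrast used in the proof is a Lipschitz function of one of $J$ subsets of coordinates. For $J=1$ and $q=2$, the distributions satisfy all the assumptions of \citet{mzc}.
\end{thm}

The two theorems match up to constants if $\gamma<\kappa-1$, if $J=1$, or if the $\log J$ term is not the largest term of $N^+$. In the remaining cases they differ by a factor of at most $C\log^3(e/\eps)$.

Solving $N\ge CN^+(\eps)$ for $\eps$ gives two direct comparisons with \eqref{eq:old}. The first uses the bound $\Psi(\eps)\le\eps^{-\max(2,1+\gamma)/(1+\gamma)}\log(e/\eps)$, which holds for $q=2$.

\begin{corollary}\label{cor:dim}
Assume (B0)--(B3) with $q=2$, $d\ge1$ and $\gamma<(d+1)/2$. Fix
\[
0<a<\frac{\min(d-\gamma,\ d+1-2\gamma)}{2+d-\gamma}.
\]
If $\alpha\le1/4$ and $\log(J/\alpha)\le N^a$, then with probability at least $1-\alpha$,
\[
\cR(\widehat D)\le CN^{-\frac{1+\gamma}{2+d-\gamma}},
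\]
where $C$ does not depend on $N$, $J$ or $\alpha$.
\end{corollary}

For example, let $X$ be uniform on $[0,1]^p$, let $\gamma=1$, and let the contrast depend on two unknown coordinates. The rate in \eqref{eq:old} is $N^{-2/(p+1)}$ up to logarithms. Corollary \ref{cor:dim} gives $N^{-2/3}$, with a constant free of $p$, as long as $\log(p^2/\alpha)\le N^{0.3}$.

\begin{corollary}\label{cor:one}
Assume (B0)--(B3) with $J=1$ and $q=2$, which covers the model of \citet{mzc}. Let $\alpha\le1/4$ and $t=\log(1/\alpha)/N\le1$. With probability at least $1-\alpha$,
\[
\cR(\widehat D)\le CN^{-\frac{1+\gamma}{2+d-\gamma}}+C\times
\begin{cases}
t^{(1+\gamma)/2},&\gamma<1\text{ or }\gamma=d,\\
t\log(e/t),&\gamma=1<d,\\
t^{(1+d)/(2+d-\gamma)},&1<\gamma<d.
\end{cases}
\]
\end{corollary}

Thus the logarithm of $N$ in \eqref{eq:old} disappears, and the confidence level enters through a separate term. By Theorem \ref{thm:low}, this bound has the minimax order.

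\section{Sample Size Consideration}

Take $q=2$. The first term of $N^\pm$ is the cost of learning the boundary when the score is known. The table gives the order of $\Psi$, which is the price of each unit of $\log(1/\alpha)$ and, up to powers of $\rho$, of $\log J$.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lccc}
\hline\hline
 & $J\le\eps^{-\frac{d-\gamma}{1+d}}$ & $\eps^{-\frac{d-\gamma}{1+d}}\le J\le\eps^{-1}$ & $J\ge\eps^{-1}$\\ \hline
$\gamma<1$ & $\eps^{-\frac2{1+\gamma}}$ & $\eps^{-\frac2{1+\gamma}}$ & $\eps^{-\frac2{1+\gamma}}$\\
$\gamma=1<d$ & $\eps^{-1}\log(e/\eps)$ & $\eps^{-1}\log(e/\eps)$ & $\eps^{-1}\log(e/\eps)$\\
$\gamma>1$ & $\eps^{-\frac{2+d-\gamma}{1+d}}$ & $J^{\frac{\gamma-1}{\gamma+1}}\eps^{-\frac2{1+\gamma}}$ & $\eps^{-1}$\\
\hline\hline
\end{tabular}
\end{center}

The last row explains the restriction in Corollary \ref{cor:dim}. Let $(d+1)/2<\gamma\le d$, so that a known score gives regret of smaller order than $1/N$. Fix $\alpha$ and take $J=\lceil\eps^{-b}\rceil$ with $b>0$. If $b<(d-\gamma)/(\gamma-1)$, the minimax sample size has the same order as for a known score. If $b>(d-\gamma)/(\gamma-1)$, it is larger by a power of $1/\eps$. For $b\ge1$, at least $c/\eps$ patients are needed.

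The number of tailoring variables need not be fixed at the planning stage.

\begin{corollary}\label{cor:adapt}
Suppose that for each $d\in\{1,\dots,\bar d\}$ a list of $J_d$ candidates satisfying (B0) is given. There is one design for which the conclusion of Theorem \ref{thm:up} holds, with $J=J_d$, for every $d$ whose list satisfies (B1)--(B3). The constant then depends also on $\bar d$.
\end{corollary}

\noindent{\bf Remark 1.} {\it Unknown linear combinations are also covered. Suppose that $\|X\|_2\le1$ and $f^*(x)=g(B^*x)$, where $g$ is Lipschitz, $B^*$ is a $d\times p$ matrix of operator norm at most one, and $B^*X$ satisfies the mass condition \eqref{eq:mass}. With probability at least $1-\alpha$, one run of Algorithm 1 has regret at most $C\eps$ and uses at most $CN^+(\eps)$ patients, where $\log J\le dp\log(17/\eps)$. See Appendix A.1.}

\section{Discussion}

An active trial can search for its tailoring variables while it learns the rule. The search adds a separate term to the sample size, and in a wide range of cases this term is negligible.

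One gap remains: when $\gamma\ge\kappa-1$, we determine the coefficient of $\log J$ only up to $\log^3(e/\eps)$. The lower bound is a worst case over covariate distributions. It uses a disconnected support and strongly dependent markers, and a particular population may be easier. We do not exploit smoothness beyond the Lipschitz case. Finally, the results concern the number of randomized patients. The design examines all pairs of candidates and assumes free screening, and we have not tuned its constants or studied it numerically.

\appendix
\section{Technical Proofs}

We write $f=f^*$. Constants $C$ and $c$ may change from line to line, but never depend on $\eps,\alpha,J$ or $N$. We use two properties that follow from the definition of $N^+$:
\begin{equation}\label{eq:reg}
\eps^{\kappa/(1+\gamma)}N^+(\eps)\ \text{is nonincreasing in }\eps,\qquad N^+(\eps/2)\le CN^+(\eps).
\end{equation}
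By the second, the rescaling in Section 2.2 affects only constants. In Sections A.2--A.4 we therefore assume $L=1$ and $\E[|Y|^q\mid X]\le1$. In particular, $|f|\le1$.

\subsection{From Scores to Partitions}

Assumption (A3) of \citet{mzc} provides, for each $i\ge1$, a partition of the support into cells of diameter at most $K_12^{-i}$ and probability at least $c2^{-id}$. Taking $h/4<2^{-i}\le h/2$ gives (B0). Their Lipschitz and boundedness assumptions then give (B1) and (B2).

More generally, suppose that a score $\phi$ satisfies
\begin{equation}\label{eq:mass}
\Pi\{y:\|\phi(y)-\phi(x)\|<r\}\ge cr^d\qquad(x\in\cX,\ 0<r\le1).
\end{equation}
Take a maximal set of points whose scores are at mutual distance at least $h$. It is finite by \eqref{eq:mass}. Assign each patient to the point with the nearest score. Each cell contains a set of the form in \eqref{eq:mass} with $r=h/2$, and has score diameter at most $2h$. This gives (B0), and also (B1) if $f$ is a Lipschitz function of $\phi$. Only the true score needs to satisfy \eqref{eq:mass}, because a partition that violates (B0) can be replaced by $\{\cX\}$.

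For Remark 1, take as candidates an $\eps/8$-net of the unit ball of $d\times p$ matrices in operator norm, with at most $(17/\eps)^{dp}$ elements. Algorithm 1 uses only resolutions $h>\eps$. The element $B$ nearest to $B^*$ has $\|Bx-B^*x\|\le h/8$. Its cells therefore have probability at least $c(h/4)^d$ and $B^*$-diameter at most $3h$. So (B0) and (B1) hold at every resolution used, and the remark follows from Lemmas \ref{lem:comp} and \ref{lem:tail} with $t=32$.

\subsection{Properties of the Estimates}

\subsubsection{Preliminaries}

The first lemma is a standard truncation bound, in the manner of \citet{catoni} and \citet{bcl}.

\begin{lemma}\label{lem:mgf}
Consider a batch of size $n$ from $S$ at resolution $h$, and put $\beta=nh^{\kappa-1}/\Pi(S)$. For every fixed $g:\cX\to\{-1,0,1\}$ vanishing outside $S$,
\[
\E\exp\Big[\beta\Big\{\widehat F(g)-\int(gf+h|g|)\,d\Pi\Big\}\Big]\le1 .
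\]
\end{lemma}
\begin{proof}
Let $\psi$ clip to $[-1,1]$. Checking the ranges $|z|\le1$, $z>1$ and $z<-1$ shows that $e^{\psi(z)}\le1+z+|z|^q$. Put $\lambda=h^{\kappa-1}$, so that $\lambda^q=\lambda h$. For one patient,
\[
\E e^{\psi(\lambda g(X)Y)}\le1+\frac{\lambda}{\Pi(S)}\int(gf+h|g|)\,d\Pi .
\]
Since $\beta\widehat F(g)=\sum_s\psi(\lambda g(X^{(s)})Y^{(s)})$, the claim follows from independence and $1+z\le e^z$.
\end{proof}

Define the error set of stage $k$, the set of earlier errors and the total weighted error by
\begin{gather*}
E_k=(\cA_k\setminus H_{\hat\jmath})\cup\{x\in H_{\hat\jmath}:|\widehat f_{\hat\jmath}(x)-f(x)|>16h_k\},\\
B_k=\bigcup_{i<k}E_i,\qquad \cE=\sum_{k<K}h_k\Pi(E_k).
\end{gather*}
Let $x\in\cA_k\setminus E_k$. If $x$ is removed at stage $k$, then $|f(x)|>h_k$ and $\widehat D(x)=D^*(x)$. If it is kept, then $|f(x)|\le33h_k$. With $h_{-1}=64$, it follows that
\begin{equation}\label{eq:small}
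|f|\le33h_{k-1}=2112\,h_k\quad\text{on }\cA_k\setminus B_k,\qquad 0\le k\le K.
\end{equation}
Note also that $w_{k+1}\le w_k/64$. In particular, $K$ is bounded by a deterministic number.

\subsubsection{Bounds for one stage}

Fix a stage $k<K$ and condition on the earlier stages. We drop the index from $h_k,w_k,m_k$ and $n_k$. A subscript $*$ denotes a candidate that satisfies (B1) at resolution $h$.

\begin{lemma}\label{lem:cover}
$a_*\le\Pi(B_k)$.
\end{lemma}
\begin{proof}
For $k\le1$ we have $S_k=\cX$ and $a_*=0$. Let $k\ge2$, and let $T\in\cP_*(h)$ be a cell that is not represented and that meets $\cA_k\setminus B_k$. By \eqref{eq:small} and (B1), $|f|\le34h_{k-1}<h_{k-2}$ on $T$. A point outside $S_k\cup B_k$ was removed without error at a stage $i\le k-2$, so it has $|f|>h_{k-2}$. Hence $T\setminus S_k\subset B_k$, and
\[
\Pi(T\cap\cA_k)\le\Pi(T\cap S_k)\le\Pi(T\setminus S_k)=\Pi\big(T\cap(B_k\setminus S_k)\big).
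\]
Summing over these cells gives $\Pi(\cA_k\setminus(H_*\cup B_k))\le\Pi(B_k\setminus S_k)$. Add $\Pi(\cA_k\cap B_k)$ and use $\cA_k\subset S_k$.
\end{proof}

For a represented cell $T\in\cP_*(h)$, let $\mu_T=\Pi(T\cap S_k)$, let $\bar f_T$ be the mean of $f$ over $T\cap S_k$, and let $\widehat f_T$ be its estimate. Put
\[
Z_k=\sum_T\mu_T\big(|\widehat f_T-\bar f_T|-3h\big)_+ .
\]
By (B1),
\begin{equation}\label{eq:Z}
\int_{H_*}\big(|\widehat f_*-f|-4h\big)_+d\Pi\le Z_k .
\end{equation}

\begin{lemma}\label{lem:train}
At an elimination stage, $P(Z_k>0)\le\alpha/w$. At a distance stage, $\E e^{\Lambda Z_k/\eps}\le e^{\Lambda/w}$.
\end{lemma}
\begin{proof}
Put $\ell=nh^\kappa/m\ge2\log(ew)$. The parameter of Lemma \ref{lem:mgf} is $\beta=nh^\kappa/(\eps w)$. Since $\mu_T\ge c_1h^d/2$, there are at most $2m$ represented cells, and $2\beta h\mu_T\ge\ell$ for each.

At an elimination stage, $m\le w$ and $\ell\ge\Lambda+2\log(ew)$. Apply Lemma \ref{lem:mgf} to $\pm I_{T\cap S_k}$ and take a union bound. This gives $P(Z_k>0)\le4me^{-\ell}\le\alpha/w$.

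For the second claim, let $g=\sum_Tg_TI_{T\cap S_k}$ range over all choices $g_T\in\{-1,0,1\}$. Then
\[
Z_k=\max_g\Big\{\widehat F(g)-\int(gf+h|g|)\,d\Pi-2h\sum_T\mu_T|g_T|\Big\}.
\]
Bounding a maximum of exponentials by their sum gives
\[
\E e^{\beta Z_k}\le\prod_T(1+2e^{-2\beta h\mu_T})\le\exp(4me^{-\ell}).
\]
At a distance stage $\beta\ge\Lambda/\eps$. By Jensen's inequality,
\[
\log\E e^{\Lambda Z_k/\eps}\le\frac{\Lambda}{\eps\beta}\,4me^{-\ell}=\frac{4\Lambda we^{-\ell}}{\ell}\le\frac\Lambda w .\qedhere
\]
\end{proof}

Whichever selection method is used, $E_k$ is contained in the union of $\cA_k\setminus H_{\hat\jmath}$, $\cA_k\setminus H_*$, $U_{\hat\jmath*}$ and $\{x\in H_*:|\widehat f_*-f|>5h\}$. By \eqref{eq:Z},
\begin{equation}\label{eq:E}
h\Pi(E_k)\le h\{a_{\hat\jmath}+a_*+\Pi(U_{\hat\jmath*})\}+Z_k .
\end{equation}

\begin{lemma}\label{lem:elim}
At an elimination stage with $\Pi(B_k)=0$, we have $P\{\Pi(E_k)>0\}\le2\alpha/w$.
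\end{lemma}
\begin{proof}
By Lemma \ref{lem:cover}, $a_*=0$. So $*$ enters the comparisons, and $a_{\hat\jmath}=0$. Suppose that $Z_k=0$. If $*$ loses to $j$, then by \eqref{eq:Z} and the definition of $U_{*j}$,
\[
\widehat F(g_{*j})\le\int g_{*j}\widehat f_*\,d\Pi-\tfrac{11}2h\Pi(U_{*j})\le\int g_{*j}f\,d\Pi-\tfrac32h\Pi(U_{*j}).
\]
By Lemma \ref{lem:mgf} for $-g_{*j}$, this has conditional probability at most $\alpha/(Jw)$. There are fewer than $J$ comparisons, so $*$ survives with probability at least $1-\alpha/w$. If it survives, $\Pi(U_{\hat\jmath*})=0$, and \eqref{eq:E} gives $\Pi(E_k)=0$. Lemma \ref{lem:train} bounds the probability that $Z_k>0$.
\end{proof}

At a distance stage, define
\[
\xi_k=\max_{i,j}\Big\{\widehat F'(g_{ij})-\int(g_{ij}f+h|g_{ij}|)\,d\Pi\Big\}\ge0 .
\]

\begin{lemma}\label{lem:dist}
At a distance stage, $h\Pi(E_k)\le2h\Pi(B_k)+3(Z_k+\xi_k)$, and
\[
\log\E e^{\Lambda(Z_k+\xi_k)/\eps}\le\frac\Lambda w+\frac{2\Lambda}{\log^2(ew)} .
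\]
\end{lemma}
\begin{proof}
Since $g_{ji}=-g_{ij}$, every pair satisfies $|\widehat F'(g_{ij})-\int g_{ij}f\,d\Pi|\le h\Pi(U_{ij})+\xi_k$. With \eqref{eq:Z}, this gives $\Delta(*)\le ha_*+Z_k+\xi_k$. In $\Delta(\hat\jmath)$ keep only the term $j=*$. Writing $U=U_{\hat\jmath*}$, we obtain
\begin{align*}
\Delta(\hat\jmath)&\ge ha_{\hat\jmath}+\int_U\big(|\widehat f_{\hat\jmath}-\widehat f_*|-|\widehat f_*-f|-6h\big)d\Pi-\xi_k\\
&\ge ha_{\hat\jmath}+h\Pi(U)-Z_k-\xi_k .
\end{align*}
Since $\Delta(\hat\jmath)\le\Delta(*)$, we have $h\{a_{\hat\jmath}+\Pi(U)\}\le ha_*+2Z_k+2\xi_k$. The first claim follows from \eqref{eq:E} and Lemma \ref{lem:cover}.

The second batch has parameter $\beta'\ge\{\Lambda+\log J\log^2(ew)\}/\eps$. Given the first batch, Lemma \ref{lem:mgf} yields $\E e^{\beta'\xi_k}\le J^2$. Jensen's inequality then gives $\log\E e^{\Lambda\xi_k/\eps}\le2\Lambda/\log^2(ew)$, under the same conditioning. Combine this with Lemma \ref{lem:train}.
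\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}

\subsubsection{Comparison inequality}

\begin{lemma}\label{lem:comp}
Let $t\ge1$ and $b_0=\kappa+d+4$. On the event $\{\cE\le t\eps\}$, Algorithm 1 has regret at most $4224\,t\eps$ and randomizes at most $Ct^{b_0}N^+(\eps)$ patients.
\end{lemma}
\begin{proof}
A point with $\widehat D\ne D^*$ lies in $E_k\setminus B_k$ for some $k<K$, or in $\cA_K\setminus B_K$. Since $h_K\Pi(\cA_K)\le\eps$, \eqref{eq:small} bounds the regret by $2112(\cE+\eps)$.

We turn to the cost. Recall that $m_k=\eps w_k/(c_1h_k^{1+d})$. Adding the batch sizes shows that stage $k$ uses at most $C\Gamma(h_k,w_k)$ patients, where
\[
\Gamma(h,w)=h^{-\kappa}\Big[\frac{\eps w\log(ew)}{h^{1+d}}+\min\Big(w,\,J+\frac{\eps w}{h^{1+d}}\Big)\{\Lambda+\log J\log^2(ew)\}\Big].
\]
For elimination stages we used that $J<w_k$, and that no comparison is made if $J=1$. The function $\Gamma$ increases in $w\ge1$, and
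\begin{equation}\label{eq:scale}
\Gamma(h/r,sw)\le r^{\kappa+1+d}s^3\,\Gamma(h,w)\qquad(r,s,w\ge1).
\end{equation}

Put $\bar w_k=h_k^{1+\gamma}/\eps$, and let $k_0$ be the last index with $\bar w_k\ge1$. We have $w_0=\bar w_0$. For $1\le k<K$, \eqref{eq:small} and (B3) give
\[
w_k\le\frac{h_k}{\eps}\big\{K_2(2112h_{k-1})^\gamma+\Pi(B_{k-1})\big\}\le C\bar w_k+t .
\]
Thus $w_k\le Ct\bar w_k$ at every stage $k\le k_0$ that is carried out. If a stage $k>k_0$ is carried out, then $1<w_k\le w_{k_0}h_k/h_{k_0}\le Ct\,h_k/h_{k_0}$. So $w_k\le Ct$ and $h_{k_0}/h_k\le Ct$. By \eqref{eq:scale} and a geometric sum, these late stages together cost at most $Ct^{b_0}\Gamma(h_{k_0},\bar w_{k_0})$. The total is therefore at most $Ct^{b_0}\sum_{k\le k_0}\Gamma(h_k,\bar w_k)$.

The numbers $\bar w_k$, $k\le k_0$, form a geometric sequence in $[1,1/\eps]$. With $e_0=(\kappa+d-\gamma)/(1+\gamma)$, the first part of $\Gamma$ contributes
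\[
\eps^{-e_0}\sum_{k\le k_0}\bar w_k^{-e_0}\log(e\bar w_k)\le C\eps^{-e_0}.
\]
For the second part, $h^{1+\gamma}/\eps$ increases in $h$ and $h^{\gamma-d}$ does not, and they are equal at $h=\eps^{1/(1+d)}$. Their minimum is thus at most $\eps^{-(d-\gamma)/(1+d)}$. Hence $\min(\bar w_k,J+h_k^{\gamma-d})\le\min(\bar w_k,J_\eps)$, and the second part contributes at most
\[
\eps^{-\frac\kappa{1+\gamma}}\sum_{k\le k_0}\bar w_k^{-\frac\kappa{1+\gamma}}\min(\bar w_k,J_\eps)\{\Lambda+\log J\log^2(e\bar w_k)\}.
\]
If $\gamma<\kappa-1$, the sum is at most $C(\Lambda+\log J)$. Otherwise, bound $\log(e\bar w_k)$ by $\rho$ and split the sum at $\bar w_k=J_\eps$. Both pieces are geometric, except that for $\gamma=\kappa-1$ the lower piece has $O(\log(eJ_\eps))$ equal terms. In each case the contribution is at most $C\Psi(\eps)(\Lambda+\rho^2\log J)$.
\end{proof}

\subsubsection{Main proof}

\begin{lemma}\label{lem:tail}
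For $\alpha\le1/4$ and $t\ge32$, $P(\cE>t\eps)\le9\alpha/t$.
\end{lemma}
\begin{proof}
Let $\tau$ be the first elimination stage with $\Pi(E_\tau)>0$, and put $\tau=\infty$ if there is none. Elimination stages come first. Hence $\tau=k$ implies $\Pi(B_k)=0$ and $\cE\le\eps\sum_{k\le i<K}w_i\le2\eps w_k$. By Lemma \ref{lem:elim} and the geometric decrease of $w_k$,
\[
P(\tau<\infty,\ \cE>t\eps)\le\E\sum_{k<K}\frac{2\alpha}{w_k}I\{w_k>t/2\}\le\frac{8\alpha}t .
\]

Let $W$ be the sum of $Z_k+\xi_k$ over the distance stages. We have
\[
\sum_{k<K}h_k\Pi(B_k)\le\sum_{i<K}\Pi(E_i)\sum_{k>i}h_k=\cE/63 .
\]
On $\{\tau=\infty\}$, Lemma \ref{lem:dist} therefore gives $\cE\le2\cE/63+3W$, so $\cE\le4W$. Since $w_{K-1-i}>64^i$, on every sample path
\[
\sum_{k<K}\Big\{\frac1{w_k}+\frac2{\log^2(ew_k)}\Big\}\le\frac{64}{63}+2\sum_{i\ge0}\frac1{(1+4i)^2}<4 .
\]
The type of stage $k$ and the value $w_k$ are determined by the earlier stages. Iterating the conditional bound of Lemma \ref{lem:dist} gives
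\[
\E\exp\Big[\frac{\Lambda W}\eps-\Lambda\sum_{k<K}\Big\{\frac1{w_k}+\frac2{\log^2(ew_k)}\Big\}\Big]\le1,
\]
and so $\E e^{\Lambda W/\eps}\le e^{4\Lambda}$. Thus $P(4W>t\eps)\le\alpha^{t/4-4}\le\alpha4^{5-t/4}\le\alpha/t$.
\end{proof}

To finish the proof, imagine that all runs of Algorithm 2 are completed. Let $\eps_i=2^{-i}$, and let $\cE_i$ be the weighted error of run $i$. Put $\delta=\kappa/\{2(1+\gamma)b_0\}<1$, and choose a constant $t_*\ge32$ with $\sum_{i\in\mathbb Z}9\cdot2^{-\delta|i|}\le t_*$. Let $i_0$ be the first index with $4224\,t_*\eps_{i_0}\le\eps$, and set $t_i=t_*2^{\delta|i-i_0|}$.

By Lemma \ref{lem:tail}, with probability at least $1-\alpha$ we have $\cE_i\le t_i\eps_i$ for all $i$. On this event, Lemma \ref{lem:comp} and \eqref{eq:reg} bound the cost of runs $1,\dots,i_0$ by
\[
CN^+(\eps_{i_0})\sum_{i\le i_0}2^{\{\delta b_0-\kappa/(1+\gamma)\}(i_0-i)}\le CN^+(\eps).
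\]
If $N$ is at least this large, the returned rule comes from a run $i\ge i_0$. Its regret is at most $4224\,t_i\eps_i\le4224\,t_*\eps_{i_0}\le\eps$. \qed

\subsection{Proof of Corollary \ref{cor:adapt}}

We compare rules on their disagreement sets, a device used by \citet{hanneke}. Run Algorithm 2 on each list with budget $\lfloor N/(2\bar d)\rfloor$ and level $\alpha/2$. This gives rules $D_1,\dots,D_{\bar d}$ with regrets $r_1,\dots,r_{\bar d}$. If $C$ is large enough, then $r_d\le\eps/12$ with probability at least $1-\alpha/2$.

Put $n=\lfloor N/(2\bar d^2)\rfloor$ and $h=\{\log(4\bar d^2/\alpha)/n\}^{1/\kappa}$. For each ordered pair, draw a batch of size $n$ from $U=\{D_i\ne D_j\}$ at resolution $h$, and set $G_{ij}=\widehat F(D_jI_U)$. If $\Pi(U)=0$, set $G_{ij}=0$. Note that $\int_UD_jf\,d\Pi=r_i-r_j$, and that $\Pi(D_i\ne D^*)\le K_2(4h)^\gamma+r_i/(4h)$. By Lemma \ref{lem:mgf}, with probability at least $1-\alpha/2$ all pairs satisfy
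\[
|G_{ij}-(r_i-r_j)|\le2h\Pi(U)\le\tfrac12(r_i+r_j)+C'h^{1+\gamma}.
\]
Return the rule $D_i$ that minimizes $\max_jG_{ij}$. Then
\[
\tfrac12r_i-\tfrac32r_d-C'h^{1+\gamma}\le G_{id}\le\max_jG_{dj}\le\tfrac32r_d+C'h^{1+\gamma},
\]
so $r_i\le6r_d+4C'h^{1+\gamma}$. This is at most $\eps$ for large $C$, because $N\ge C\Lambda\eps^{-\kappa/(1+\gamma)}$. \qed

\subsection{Proof of Theorem \ref{thm:low}}

\subsubsection{The distributions}

Let $z$ be uniform on $[0,1)$, and let $\sigma$ be an independent fair sign. For measurable $U\subset[0,1)$ put
\[
f_U=\sigma\,\{1-2I_U(z)\}\,z^{1/\gamma},\qquad \omega(U)=\int_Uz^{1/\gamma}dz .
\]
We call $\omega(U)$ the weight of $U$. Every $f_U$ satisfies (B3) with $K_2=1$.

Given sets $U_1=\emptyset,U_2,\dots,U_J$, define binary markers $\sigma_j=\sigma\{1-2I_{U_j}(z)\}$, and let $X=(z,\sigma_1,\dots,\sigma_J)$. Each pair $(z,\sigma_j)$ has the law of $(z,\sigma)$. Call $[i2^{-ld},(i+1)2^{-ld})$ an interval of level $l$. For $h/2<2^{-l}\le h$, let $\cP_j(h)$ classify patients by $\sigma_j$ and by the level-$l$ interval containing $z$. Then (B0) holds with $c_1=2^{-d-1}$.

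Since $\gamma\le d$ and $d\ge1$, the oscillation of $z^{1/\gamma}$ on a level-$l$ interval is at most $L_02^{-l}$, where $L_0=\max(1,1/\gamma)$. So $f_{U_j}$ satisfies (B1) through candidate $j$, whatever the set $U_j$ is.

For $h=2^{-l}$, $l\ge0$, define the shell $W_h=[(h/2)^\gamma,h^\gamma)$. Fix an integer $l_0$ with $2^{-l_0d}\le(1-2^{-\gamma})/10$. The \emph{tiles} of $W_h$ are the intervals of level $l+l_0$ contained in it. There are at least $8h^{\gamma-d}$ tiles, each with weight between $2^{-l_0d-1}h^{1+d}$ and $h^{1+d}$.

Let $U$ be a union of tiles of one shell $W_h$. Then $f_U$ satisfies (B1) through candidate 1, with $L=L_0+2^{l_0}$. Indeed, $I_U$ is constant on intervals of level $l'\ge l+l_0$. For $l'<l+l_0$, the change of sign adds at most $2h\le2^{l_0}2^{-l'}$ to the oscillation. We call these unions, and the sets $U_j$, \emph{admissible}.

Given a contrast $f$, let $R=A\Xi$, where the law of $\Xi$ depends only on $f(X)$.
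\begin{itemize}
\item If $q=2$, let $\Xi\in\{-1,1\}$ have mean $f/2$.
\item If $q<2$, let $\Xi$ equal $\sign(f)|f|^{1-\kappa}$ with probability $\frac34|f|^\kappa$, the opposite value with probability $\frac14|f|^\kappa$, and zero otherwise.
\end{itemize}
In both cases the contrast is $f$, and (B2) holds with $M=1$. The Kullback--Leibler divergence between the outcome laws for $f$ and $-f$ is $\frac f2\log\frac{2+f}{2-f}$ in the first case and $\frac12|f|^\kappa\log3$ in the second. Both are at most $|f|^\kappa$.

Let $P_U$ be the law of the trial under $f_U$, and let $N(U)$ count the randomized patients with $z\in U$. The chain rule gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_U,P_{U'})\le h^\kappa\,\E_UN(U\triangle U')\qquad\text{if }U\triangle U'\subset W_h .
\end{equation}

To obtain Euclidean Lipschitz functions, write the base-$2^d$ digits of $z$ as $\zeta_l\in\{0,1\}^d$, and record $z$ as
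\[
\iota(z)=\Big(\sum_{l\text{ odd}}2^{-l}\zeta_l,\ \sum_{l\text{ even}}2^{-l}\zeta_l\Big)\in\mathbb R^{2d}.
\]
If two digit sequences first differ at position $l$, their images have sup-norm distance between $\frac232^{-l}$ and $\frac432^{-l}$. Each admissible contrast is therefore a Lipschitz function of $(\iota(z),\sigma_j)$ for some $j$, with a constant depending only on $d$ and $\gamma$. It extends to a Lipschitz function on $\mathbb R^{2d+1}$.

For $J=1$, fixing $\sigma$ and the first $l$ digits gives nested cells of diameter $O(2^{-l})$. A ball of radius $r=O(2^{-l})$ centered in such a cell meets it in probability of order $r^d$. This is assumption (A3) of \citet{mzc}. Their other distributional assumptions hold for $q=2$, since $|R|=1$ and the mean responses are $\pm f/2$.

\subsubsection{Two testing bounds}

Call a design \emph{accurate for $U$} if $P_U\{\cR(\widehat D)\le\eps\}\ge1-\alpha$. The first bound uses disjoint alternatives around a common center, as in \citet{rr} and \citet{hy}. The second is a version of Assouad's method.

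\begin{lemma}\label{lem:star}
Let $\mathcal U$ be a family of disjoint sets, where each $U\in\mathcal U$ lies in a shell $W_{h(U)}$ and has $\omega(U)>2\eps$. A design that is accurate for $\emptyset$ and for every $U\in\mathcal U$ has $N\ge\frac\Lambda4\sum_{U\in\mathcal U}h(U)^{-\kappa}$.
\end{lemma}
\begin{proof}
The regrets of any rule under $f_\emptyset$ and $f_U$ sum to at least $\omega(U)$. The event that the first regret is at most $\eps$ thus has probability at least $1-\alpha$ under $P_\emptyset$, and at most $\alpha$ under $P_U$. By data processing and \eqref{eq:kl},
\[
h(U)^\kappa\,\E_\emptyset N(U)\ge(1-2\alpha)\log\frac{1-\alpha}\alpha\ge\frac\Lambda4 .
\]
Now use $\sum_UN(U)\le N$.
\end{proof}

\begin{lemma}\label{lem:array}
Suppose that $W_h$ contains $rb$ disjoint sets, arranged in $r\ge1$ rows of $b\ge8$, each of weight at least $9\eps/r$. A design that is accurate for every union of at most one set from each row has $N\ge rb\,h^{-\kappa}/64$.
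\end{lemma}
\begin{proof}
Independently for each row $s$, let $v_s=0$ with probability $1/2$, and otherwise let $v_s$ be uniform on $\{1,\dots,b\}$. Let $U$ be the union of the chosen sets, where $0$ chooses none. For set $i$ of row $s$, let $p_{si}$ be the fraction of its weight, averaged over $\sigma$, on which $\widehat D\ne\sigma$. Let $\widehat v_s$ maximize $p_{si}$ over $i\in\{1,\dots,b\}$.

If $v_s\ne0$ and $\widehat v_s\ne v_s$, row $s$ contributes at least $(9\eps/r)(1-p_{sv_s}+p_{s\widehat v_s})\ge9\eps/r$ to the regret. Let $F$ be the fraction of such rows. Then $\cR(\widehat D)\ge9\eps F$, so accuracy gives $\E F\le1/9+1/4<3/8$.

Let $N_s$ count the patients in row $s$. Fix the other rows, and compare each value $v_s=i$ with $v_s=0$ by Pinsker's inequality and \eqref{eq:kl}. Averaging and using Jensen's inequality gives
\[
P(\widehat v_s=v_s\mid v_s\ne0)\le\frac1b+\sqrt{\frac{h^\kappa\E[N_s\mid v_s=0]}{2b}}\le\frac1b+\sqrt{\frac{h^\kappa\E N_s}{b}} .
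\]
Since $\sum_sN_s\le N$, we get $\E F\ge\frac12\{1-1/b-\sqrt{h^\kappa N/(rb)}\}$. This is at least $3/8$ if $N\le rb\,h^{-\kappa}/64$.
\end{proof}

\subsubsection{Main proof}

It suffices to bound $N$ below by each of the three terms of $N^-$, because we may choose $U_2,\dots,U_J$ for the largest term. Unused sets $U_j$ are empty.

Put $\bar w(h)=h^{1+\gamma}/\eps$. Let $h_\eps$ be the smallest dyadic $h$ with $\bar w(h)\ge36\cdot2^{l_0d}$. For small $\eps_0$ we have $h_\eps\le1$, and $h_\eps$ has order $\eps^{1/(1+\gamma)}$. If $W_{h_\eps}$ has $m$ tiles, then $m\ge8h_\eps^{\gamma-d}$ and each tile has weight at least $144\eps/m$.

\emph{The first term.} Apply Lemma \ref{lem:array} to these tiles, with $b=8$ and $r=\lfloor m/8\rfloor\ge m/16$. It gives $N\ge ch_\eps^{\gamma-d-\kappa}\ge c\eps^{-(\kappa+d-\gamma)/(1+\gamma)}$.

\emph{The term $\Psi\Lambda$.} For a small constant $c_0\le1/4$, every shell with $\bar w(h)\le J_\eps/2$ can be given $\lfloor c_0\bar w(h)\rfloor$ disjoint admissible sets of weight above $2\eps$. There are two cases.
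\begin{itemize}
\item If $J\ge\eps^{-(d-\gamma)/(1+d)}$, these shells have $\bar w(h)\le J$. Cut the required number of intervals of weight $3\eps$ from each shell. Their total number is at most $2c_0J\le J/2$, and hence at most $J-1$. So they can all be listed among $U_2,\dots,U_J$.
\item Otherwise these shells have $h^{1+d}\le\eps$, so each tile has weight at most $\eps$. Group the tiles into sets with weights in $(2\eps,3\eps]$. There are enough groups, because the tiles of $W_h$ have total weight at least $ch^{1+\gamma}$.
\end{itemize}
Lemma \ref{lem:star} gives
\[
N\ge\frac\Lambda4\,\eps^{-\frac\kappa{1+\gamma}}\sum_{h:\,\bar w(h)\le J_\eps/2}\lfloor c_0\bar w(h)\rfloor\,\bar w(h)^{-\frac\kappa{1+\gamma}} .
\]
The values $\bar w(h)$ decrease geometrically from $1/\eps\ge J_\eps$. If $J_\eps$ exceeds a large constant, the right side is at least $c\Psi\Lambda$. To see this, keep the nonzero term with the smallest $\bar w$ if $\gamma<\kappa-1$, all terms if $\gamma=\kappa-1$, and the term with the largest $\bar w$ if $\gamma>\kappa-1$.

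If $J_\eps$ is below that constant, then $\Psi\le C\eps^{-\kappa/(1+\gamma)}$. In this case apply Lemma \ref{lem:star} to one set, the union of all tiles of $W_{h_\eps}$.

\emph{The term $\rho^{-1}\Psi\log J$.} If $J<9$, it is at most $2\Psi\Lambda$, so assume $J\ge9$.

Suppose first that $\gamma\le\kappa-1$. Take $b=8$ and $r=\lfloor\log J/\log9\rfloor$, and cut $W_{h_\eps}$ into $8r$ pieces of equal weight. The $9^r\le J$ unions in Lemma \ref{lem:array} can be listed as the sets $U_j$. The lemma gives
\[
N\ge c\,\eps^{-\kappa/(1+\gamma)}\log J\ge c\rho^{-1}\Psi\log J .
\]

Now suppose that $\gamma>\kappa-1$. If $J\le1/\eps$, then $\rho^{-1}\log J\le1\le\Lambda$, and the previous term suffices. If $J>1/\eps$, then $\Psi=1/\eps$. Take
\[
b=\lfloor\omega(W_1)/(9\eps)\rfloor,\qquad r=\lfloor\log J/\log(b+1)\rfloor .
\]
For small $\eps_0$ we have $9\le b+1\le1/\eps$, so $r\ge\max\{1,\log J/(2\rho)\}$. Cut $W_1$ into $rb$ pieces of equal weight, and list the $(b+1)^r\le J$ unions as the sets $U_j$. Lemma \ref{lem:array} gives $N\ge rb/64\ge c\rho^{-1}\Psi\log J$. \qed

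\begin{thebibliography}{99}
\bibitem[Audibert and Tsybakov(2007)]{at} Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics} 35, 608--633.
\bibitem[Bertin and Lecu\'e(2008)]{bl} Bertin, K. and Lecu\'e, G. (2008). Selection of variables and dimension reduction in high-dimensional non-parametric regression. \emph{Electronic Journal of Statistics} 2, 1224--1241.
\bibitem[Bubeck et al.(2013)]{bcl} Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. \emph{IEEE Transactions on Information Theory} 59, 7711--7717.
\bibitem[Castro and Nowak(2008)]{cn} Castro, R. M. and Nowak, R. D. (2008). Minimax bounds for active learning. \emph{IEEE Transactions on Information Theory} 54, 2339--2353.
\bibitem[Catoni(2012)]{catoni} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 48, 1148--1185.
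\bibitem[Gunter et al.(2011)]{gunter} Gunter, L., Zhu, J. and Murphy, S. A. (2011). Variable selection for qualitative interactions. \emph{Statistical Methodology} 8, 42--55.
\bibitem[Hanneke(2012)]{hanneke} Hanneke, S. (2012). Activized learning: transforming passive to active with improved label complexity. \emph{Journal of Machine Learning Research} 13, 1469--1587.
\bibitem[Hanneke and Yang(2015)]{hy} Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. \emph{Journal of Machine Learning Research} 16, 3487--3602.
\bibitem[Locatelli et al.(2017)]{lck} Locatelli, A., Carpentier, A. and Kpotufe, S. (2017). Adaptivity to noise parameters in nonparametric active learning. \emph{Conference on Learning Theory}. arXiv:1703.05841.
\bibitem[Ma et al.(2024)]{mvs} Ma, T., Verchand, K. A. and Samworth, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.
\bibitem[Minsker(2012)]{minsker} Minsker, S. (2012). Plug-in approach to active learning. \emph{Journal of Machine Learning Research} 13, 67--90.
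\bibitem[Minsker et al.(2016)]{mzc} Minsker, S., Zhao, Y.-Q. and Cheng, G. (2016). Active clinical trials for personalized medicine. \emph{Journal of the American Statistical Association} 111, 875--887. arXiv:1404.2971.
\bibitem[Qian and Murphy(2011)]{qian} Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. \emph{Annals of Statistics} 39, 1180--1210.
\bibitem[Raginsky and Rakhlin(2011)]{rr} Raginsky, M. and Rakhlin, A. (2011). Lower bounds for passive and active learning. \emph{Advances in Neural Information Processing Systems} 24.
\bibitem[Shahverdikondori et al.(2026)]{sek} Shahverdikondori, M., Etesami, J. and Kiyavash, N. (2026). Active context selection improves simple regret in contextual bandits. arXiv:2605.20040.
\bibitem[Yang and Tokdar(2015)]{yt} Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. \emph{Annals of Statistics} 43, 652--674.
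\bibitem[Yatracos(1985)]{yat} Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics} 13, 768--774.
\bibitem[Zhang and Li(2021)]{zl} Zhang, C. and Li, Y. (2021). Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. arXiv:2102.05312.
\bibitem[Zhao et al.(2012)]{zhao} Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. \emph{Journal of the American Statistical Association} 107, 1106--1118.
\end{thebibliography}

\end{document}
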